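\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Hc}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{Sparse Generalized Eigenvalue Problem Across the Whole Spectrum: Minimax Rates and Polynomial-Time Estimation, with Application to Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safo, Ahn, Jeon and Jung showed that any $s$-sparse solution of a $p$-dimensional generalized eigenvalue problem can be estimated from $n$ observations with error of order $\sqrt{s\log p/n}$, provided that an accurate pilot estimate is available. Later theory needs no such hypothesis, but treats sparse leading eigenvectors. We determine the minimax rate for the $k$th generalized eigenvector for every $1\le k\le p$, with both matrices unknown and no sparsity imposed on the other eigenvectors. The target is specified only by an interval containing its eigenvalue. With eigengap $\gamma$ and $r=\min(k-1,p-k)$, the optimal squared error, capped at one, is of order
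\[
\frac{s\log(ep/s)}{n\gamma^2}+\frac{p\,s\log(1+r/s)}{n^2\gamma^4}.
\]
One estimator attains this rate for all $k$ and all sample sizes. For every $1<k<p$ we also attain it by convex programming once $n\gamma^2\gtrsim s(s+\sqrt p)\log^2p$, in a running time whose exponent does not depend on $k$. The rate is also minimax for the $k$th pair in sparse canonical correlation analysis.
\end{abstract}

\section{Introduction}\label{sec:intro}

When variables greatly outnumber subjects, a multivariate analysis is usually reported through a few directions that involve a few variables each. Principal component analysis (PCA), discriminant analysis and canonical correlation analysis (CCA) all obtain their directions from a generalized eigenvalue (GEV) problem. This paper asks how the difficulty of estimating a sparse direction depends on its position in the spectrum.

\subsection{Sparse Directions Inside the Spectrum}

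\citet{Safo} used CCA to relate DNA methylation to gene expression in breast tumors. In such a study the strongest associations may be diffuse, since batch effects or the cell composition of a sample can affect most variables. A small set of genes of biological interest would then appear as a sparse canonical pair below an unknown, and possibly large, number of dense pairs. Localized eigenvectors far from the edge of the spectrum have been observed in other kinds of data \citep{CM}. The dense directions cannot be estimated when $p$ is much larger than $n$, so they cannot be removed first.

\subsection{Generalized Eigenvalue Problem}

Let $\Mc$ and $\Sc$ be symmetric $p\times p$ matrices with $\Sc$ positive definite, and let $M$ and $S$ be sample versions. The target is an $s$-sparse unit vector $v$ with
\begin{equation}\label{eq:gev}
\Mc v=\lambda\Sc v .
\end{equation}
The SELP estimator of \citet{Safo}, which builds on \citet{CT} and \citet{CL}, minimizes $\|u\|_1$ subject to $\|S\tilde v-Su\|_\infty\le\tau_n$, where $\tilde v$ is a pilot estimate. Their main theorem bounds the $\ell_1$ and $\ell_2$ errors by multiples of $sM_0\tau_n$ and $\sqrt sM_0\tau_n$. Here $\tau_n\asymp\sqrt{\log p/n}$, the constants depend on $s$, and $M_0$ bounds the largest absolute column sum $\|\Sc^{-1}\|_1$. The eigenvalue $\lambda$ may lie anywhere in the spectrum. However, the theorem assumes that
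\begin{equation}\label{eq:pilot}
\|S\tilde v-\Sc v\|_\infty\le c_2\sqrt{\log p/n}
\end{equation}
with high probability. For PCA this says that $v$ has already been estimated accurately.

Theory without (\ref{eq:pilot}) is well developed at the top of the spectrum. \citet{Tan} estimate the leading generalized eigenvector at the rate $\sqrt{s\log p/n}$, starting from a convex relaxation that needs $n\gtrsim s^2\log p$. \citet{GaoMa} treat leading eigenspaces with few nonzero rows. Minimax rates are known for sparse leading principal components \citep{BJNP,VuLei} and canonical directions \citep{GMRZ,GMZ}. More recently, \citet{Kumar} gave a fast algorithm for sparse PCA with a general covariance, and showed that deflation can destroy sparsity. In each of these works, the eigenvectors above the target are also assumed to be sparse.

Our contribution is a theory for every position $k$, which may grow with $p$, when both matrices are unknown. First, we remove (\ref{eq:pilot}) and the bound on $\|\Sc^{-1}\|_1$, and obtain the rate in the abstract with constants free of $s$ and $k$. Second, we prove a matching lower bound for every $k$. This identifies when the rate of \citet{Safo} is attainable. Third, we attain the optimal rate in polynomial time for all interior positions, by learning a matrix of small trace that makes the indefinite estimating equation positive definite on sparse vectors.

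Section~\ref{sec:method} gives the estimators and the three theorems. Section~\ref{sec:cca} applies them to CCA, and Section~\ref{sec:disc} discusses their limits. The Appendix contains the proofs.

\section{Sparse Estimation Without a Pilot}\label{sec:method}

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues in (\ref{eq:gev}), and let $\lambda=\lambda_k$. Fix $K\ge1$. The letters $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_{(m)}$ for the Euclidean norm of the $\min(m,p)$ entries of $x$ that are largest in absolute value. We take $p\ge2$ and $n\ge5$, and assume the following.

\begin{itemize}
\item[(A1)] $K^{-1}I\preceq\Sc\preceq KI$ and $|\lambda|\le K$. For some $\gamma\in(0,1]$, we have $\gamma\le|\lambda_j-\lambda|\le K\gamma$ for all $j\ne k$. A closed interval $J$ of length at most $\gamma/2$ containing $\lambda$ is given.
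\item[(A2)] The $n$ observations are independent. Any batch of $n'$ of them yields symmetric matrices $M$ and $S$ such that $E=M-\Mc$ and $E=S-\Sc$ both satisfy
\[
\|a\T Eb\|_{L^q}\le K\sqrt{q/n'}\,\|a\|\|b\|\qquad(a,b\in\R^p,\ 2\le q\le n').
\]
\end{itemize}

For a fixed gap, the bound $K\gamma$ only says that the spectrum is bounded. For $\gamma\to0$ it makes the signal strengths comparable, as in \citet{GMRZ}. The interval tells us which eigenvector is wanted. Without it, one can run the method on $O(1/\gamma)$ intervals covering $[-K,K]$ and report the resulting list. Condition (A2) is a directional version of the entrywise bound on $S-\Sc$ in \citet{Safo}, imposed on both matrices. By Bernstein's inequality it holds for sample covariance matrices of sub-Gaussian vectors and for their blocks.

Put $\nu=n\gamma^2$, $r=\min(k-1,p-k)$, and, for a confidence parameter $t\ge1$,
\begin{equation}\label{eq:psi}
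\psi=\frac{s\log(ep/s)}{\nu}+\frac{p\,s\log(1+r/s)}{\nu^2},\qquad \ell=s\log(ep/s)+t.
\end{equation}
Split the sample into blocks $0,\dots,4$ of size $\lfloor n/5\rfloor$, with estimates $(M_i,S_i)$, and define
\[
A_\mu=(\Mc-\mu\Sc)/\gamma,\qquad \hat A_{i,\mu}=(M_i-\mu S_i)/\gamma .
\]
Let $\Theta$ be the set of pairs $\theta=(\mu,u)$ with $\mu\in J$ and $u$ an $s$-sparse unit vector. The true pair is $\theta_*=(\lambda,v)$. We use the pseudometric
\[
d(\theta,\theta')=\min_{\pm}\|u\pm u'\|+|\mu-\mu'|/\gamma ,
\]
which is at most $2$. A set is $\eps$-separated if its pairwise distances exceed $\eps$.

A Dantzig-type constraint controls only the largest entries of the residual $A_\mu u$. Inside the spectrum, a wrong vector can satisfy it by spreading its residual over many coordinates. We therefore also estimate $\|A_\mu u\|^2$. That estimate is much noisier, so it should be used for as few comparisons as possible. The key fact is that the vectors satisfying the constraint have local entropy of order at most $s\log\{1+(r+1)/s\}$, whatever the value of $p$.

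\medskip
\noindent\textbf{Algorithm 1 (selection).} The inputs are a finite list $\Lc\subset\Theta$ and a number $\eps_0\ge\sqrt{\ell/\nu}$.
\begin{enumerate}
\item Keep $\Fc=\{(\mu,u)\in\Lc:\|\hat A_{1,\mu}u\|_{(2s)}\le C_1\eps_0\}$. If $\Fc$ is empty, return any point of $\Theta$.
\item For $\eps=2^iC_2\eps_0$, $i=0,1,\dots$, take a maximal $\eps$-separated subset $\Nc_\eps$ of $\Fc$. Let $D_\eps$ be the least $D\ge0$ such that
\[
\#\{\theta'\in\Nc_\eps:d(\theta,\theta')\le2^j\eps\}\le e^{Dj}\qquad\text{for all }\theta\in\Nc_\eps\text{ and integers }j\ge1 .
\]
Stop at the first $\eps$ with $p(D_\eps+t)\le\nu^2\eps^2$.
\item Return a minimizer $\hat\theta=(\hat\lambda,\hat v)$ of $\hat R(\theta)=\langle\hat A_{3,\mu}u,\hat A_{4,\mu}u\rangle$ over $\Nc_\eps$.
\end{enumerate}
The tuning constants $C_1,C_2,\dots$ are sufficiently large, depend only on $K$, and are chosen in order. Algorithm~1 does not use $k$.

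Several ingredients are classical. Squaring a shifted matrix to reach an interior eigenvector is the folded spectrum method \citep{WZ}. Products of independent estimates are used to remove bias with many instruments \citep{AK} and in estimating a dense signal strength from about $\sqrt p$ samples \citep{KV}. Estimation over nets by local entropy goes back to \citet{LeCam} and \citet{Birge}.

\subsection{Consistency and the Minimax Rate}

Let $f_1,\dots,f_p$ be $\Sc$-orthonormal eigenvectors for $\lambda_1,\dots,\lambda_p$, and let $\mathcal R_\mu=\sum_{j\ne k}f_jf_j\T/(\lambda_j-\mu)$ be the reduced resolvent.

\begin{thm}\label{thm:upper}
Assume (A1) and (A2). Run Algorithm~1 with $\eps_0=\sqrt{\ell/\nu}$ and a fixed finite $\eps_0$-net $\Lc$ of $\Theta$. With probability at least $1-3e^{-t}$, for a suitable sign of $\hat v$,
\begin{equation}\label{eq:main}
\|\hat v-v\|_1\le C\sqrt s\,\delta,\qquad \|\hat v-v\|\le C\delta,
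\end{equation}
where $\delta^2=\psi+t/\nu+1_{\{r\ge1\}}\,pt/\nu^2$. If also $\|\mathcal R_\mu\|_1\le M_0$ for all $\mu\in J$, then on the same event (\ref{eq:main}) holds with $\delta=M_0\sqrt{\ell/n}$.
\end{thm}

With $t=\log p$, the last assertion gives bounds of the same form as in \citet{Safo}, for every $k$. It needs no pilot, and $\mathcal R_\mu$ takes the place of $\Sc^{-1}$. Without a structural condition of this kind, $\psi$ cannot be improved.

Let $\mathcal P(p,s,k,\gamma)$ be the set of laws $N(0,\Sigma)$ on $\R^p$ for which $\lambda_k(\Sigma)=1$, the corresponding unit eigenvector $v$ is $s$-sparse, and $\gamma\le|\lambda_j(\Sigma)-1|\le11\gamma$ for $j\ne k$. With $(\Mc,\Sc)=(\Sigma,I)$, these laws satisfy (A1) and (A2) for an absolute constant $K$.

\begin{thm}\label{thm:lower}
Let $p\ge150$, $2\le s\le p$, $1\le k\le p$ and $0<\gamma\le1/100$. There is an absolute constant $c>0$ such that every estimator $\hat v$ based on $n$ independent observations satisfies
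\[
\sup_{\mathcal P(p,s,k,\gamma)}\Pr\Big\{\min_\pm\|\hat v\pm v\|^2\ge c\min(1,\psi)\Big\}\ge\frac14 .
\]
\end{thm}

Thus the minimax rate, in probability, is $\min(1,\psi)$. Its second term is of order $pr/\nu^2$ for $r\le s$ and of order $ps\log(er/s)/\nu^2$ for $r\ge s$. The cost of moving into the spectrum is linear for the first $s$ positions and logarithmic afterwards. Uniformly consistent estimation is possible if and only if
\[
n\gamma^2\gg s\log(ep/s)+\sqrt{ps\log(1+r/s)} .
\]
A rate with first- and second-order noise terms also occurs for singular subspaces of unbalanced matrices \citep{CZ}.

For fixed $\gamma$ and $s\log p/n\to0$, the rate $\sqrt{s\log p/n}$ is attainable exactly when $p\log(1+r/s)=O(n\log p)$. This limits the scope of (\ref{eq:pilot}). Take $s=2$ and $S=\Sc=I$, and suppose that $p\log(1+r)\gg n\log p$ while $\log p/n\to0$. Then no pilot satisfies (\ref{eq:pilot}) with probability tending to one uniformly over $\mathcal P(p,2,k,\gamma)$, because keeping its two largest entries would contradict Theorem~\ref{thm:lower}.

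\subsection{Implementation by Convex Programming}

The net in Theorem~\ref{thm:upper} is exponentially large in $s$. We now replace it by a list of $O(\sqrt n)$ points. Replacing $(\Mc,M,J)$ by $(-\Mc,-M,-J)$ if necessary, assume that $k=r+1$.

Write $A=A_\lambda$. For every matrix $T$ and scalar $\kappa$, the target solves $(\kappa TA^2-A)v=0$. We want this equation to be positive definite on sparse vectors, apart from the direction fixed by normalization. We also want $T$ to have small trace, because $T$ multiplies the noisy estimate of $A^2$. For PCA the projection onto the first $k$ eigenvectors would work, but it cannot be estimated. We learn a substitute through a repeated game. In each round, one player proposes a relaxed sparse direction from the set
\[
\Hc=\Big\{H\succeq0:\ \tr H=1,\ \textstyle\sum_{i,j}|H_{ij}|\le4s\Big\}
\]
of \citet{dAs}. The other replies with a rank-$k$ projection that commutes with it. The first player uses the standard entropy-regularized rule of online learning \citep{AroraKale,SS}.

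Write $\langle L,H\rangle=\tr(LH)$ and set
\[
\alpha=\frac1{2K^2},\quad\beta=K(K+2),\quad\kappa=\frac\beta\alpha,\quad\Lambda=\kappa(\beta^2+1)+\beta,\quad
\eta=\frac{\alpha^2}{128\Lambda^2(\Lambda+1)},\quad N=\Big\lceil\frac{8\log p}{\eta\alpha}\Big\rceil .
\]
Cut block $0$ into $2(N+1)$ batches of equal size, discarding any remainder. For a given $\mu$, denote their versions of $(M-\mu S)/\gamma$ by $\hat A_i'$ and $\hat A_i''$, $i=0,\dots,N$, and put $\hat Q_i=\hat A_i'\hat A_i''$.

\medskip
\noindent\textbf{Algorithm 2 (a short list).} Do the following for each $\mu$ in a grid of $J$ with spacing $\gamma/\sqrt n$.
\begin{enumerate}
\item Let $H_0$ minimize $\langle\hat Q_0,H\rangle$ over $\Hc$, and let $w$ be a leading unit eigenvector of $H_0$.
\item For $i=1,\dots,N$, let $H_i$ minimize
\[
\Phi_i(H)=\eta\sum_{1\le j<i}\langle\hat L_j,H\rangle+\tr(H\log H)
\]
over $\Hc$. Let $T_i$ be the orthogonal projection onto $k$ leading eigenvectors of $H_i$, and put $\hat L_i=\kappa T_i(\hat Q_i+ww\T)-\hat A_i'$.
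\item With $T=N^{-1}\sum_iT_i$ and $\hat G=\kappa T\hat A_{1,\mu}\hat A_{2,\mu}-\hat A_{1,\mu}$, solve
\begin{equation}\label{eq:prog}
\min_u\|u\|_1\quad\text{subject to}\quad w\T u=1,\quad\|\hat Gu\|_{(2s)}\le C_3\sqrt{t\psi}.
\end{equation}
If it is feasible, keep the $s$ largest entries of a solution, normalize, and add the result with $\mu$ to $\Lc$.
\end{enumerate}

\begin{thm}\label{thm:poly}
Assume (A1) and (A2). Let $1<k<p$, $1\le t\le\log p$, and
\begin{equation}\label{eq:size}
n\gamma^2\ge C_0\,s(s+\sqrt p)\log^2p
\end{equation}
for a sufficiently large $C_0$ depending only on $K$. Apply Algorithm~1 to the list from Algorithm~2, with $\eps_0=C_4\sqrt{t\psi}$. With probability at least $1-7e^{-t}$, (\ref{eq:main}) holds with $\delta^2=t\psi$.
\end{thm}

Whatever the value of $k$, the procedure solves $O(\sqrt n\log p)$ convex programs of size polynomial in $p$ and then selects among $O(\sqrt n)$ points. As is customary, we count convex programs and eigendecompositions as polynomial-time operations and analyze their exact solutions.

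\section{Sparse Canonical Correlation Analysis}\label{sec:cca}

Let $(X,Y)$ be a centered Gaussian vector of total dimension $p$. CCA is the GEV problem with
\[
\Mc=\begin{pmatrix}0&\Sigma_{xy}\\\Sigma_{yx}&0\end{pmatrix},\qquad
\Sc=\begin{pmatrix}\Sigma_{xx}&0\\0&\Sigma_{yy}\end{pmatrix}.
\]
Its nonzero eigenvalues are $\pm\rho_j$, where $\rho_1\ge\rho_2\ge\cdots$ are the canonical correlations. The $k$th unit eigenvector $v$ is proportional to the stacked $k$th pair of canonical vectors, and $r=k-1$. Set $\rho_0=\infty$, and consider the laws for which $v$ is $s$-sparse and
\begin{equation}\label{eq:cca}
K^{-1}I\preceq\Sc\preceq KI,\qquad\min(\rho_{k-1}-\rho_k,\ \rho_k-\rho_{k+1})\ge\gamma,\qquad2\rho_1\le K\gamma .
\end{equation}
The within-set covariances are unknown, and all other canonical pairs may be dense. An interval of length $\gamma/2$ containing $\rho_k$ is given.

\begin{cor}\label{cor:cca}
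Suppose that $X$ and $Y$ each have dimension $p/2\ge150$, and that $1\le k\le p/4$, $4\le s\le p$, $\gamma\le1/300$ and $K\ge78$. Over the class (\ref{eq:cca}), the minimax rate in probability for $\min_\pm\|\hat v\pm v\|^2$ is
\[
\min\Big\{1,\ \frac{s\log(ep/s)}{n\gamma^2}+\frac{p\,s\log\{1+(k-1)/s\}}{n^2\gamma^4}\Big\}.
\]
For $k\ge2$ it is attained in polynomial time under (\ref{eq:size}).
\end{cor}

\citet{GMRZ} showed that, under an eigengap condition, dense canonical pairs below the target do not affect the minimax rate. Corollary~\ref{cor:cca} gives the effect of dense pairs above it.

\section{Discussion}\label{sec:disc}

We have replaced the conditional guarantee of \citet{Safo} by matching upper and lower bounds at every position in the spectrum. For $r=0$ the rate is the known one, and we claim no new rate there. The estimators differ from SELP. They require the spectral conditions and the interval in (A1), and their tuning uses $s$, $\gamma$ and $K$. Algorithm~2 also uses $k$. We have not optimized constants or studied numerical performance.

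Two questions remain open. The dependence on $\gamma$ is sharp when all the gaps $|\lambda_j-\lambda|$ are comparable, and we have not determined it when their ratio diverges. Also, (\ref{eq:size}) is stronger than the condition for consistency. A requirement of order $s^2$ is expected from planted clique reductions for the leading pair \citep{GMZ}, but we do not know whether efficient methods need the term $s\sqrt p$.

\begin{thebibliography}{99}\small

\bibitem[Angrist and Krueger(1995)]{AK} Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econom. Statist.}, 13:225--235.

\bibitem[Arora and Kale(2007)]{AroraKale} Arora, S. and Kale, S. (2007). A combinatorial, primal-dual approach to semidefinite programs. \emph{Proc. 39th ACM Symposium on Theory of Computing}.

\bibitem[Birg\'e(1983)]{Birge} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65:181--237.

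\bibitem[Birnbaum et~al.(2013)]{BJNP} Birnbaum, A., Johnstone, I. M., Nadler, B., and Paul, D. (2013). Minimax bounds for sparse PCA with noisy high-dimensional data. \emph{Ann. Statist.}, 41:1055--1084.

\bibitem[Cai and Liu(2011)]{CL} Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. \emph{J. Amer. Statist. Assoc.}, 106:1566--1577.

\bibitem[Cai and Zhang(2018)]{CZ} Cai, T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Ann. Statist.}, 46:60--89.

\bibitem[Cand\`es and Tao(2007)]{CT} Cand\`es, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35:2313--2351.

\bibitem[Cucuringu and Mahoney(2011)]{CM} Cucuringu, M. and Mahoney, M. W. (2011). Localization on low-order eigenvectors of data matrices. arXiv:1109.1355.

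\bibitem[d'Aspremont et~al.(2007)]{dAs} d'Aspremont, A., El Ghaoui, L., Jordan, M. I., and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Rev.}, 49:434--448.

\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland.

\bibitem[Gao et~al.(2015)]{GMRZ} Gao, C., Ma, Z., Ren, Z., and Zhou, H. H. (2015). Minimax estimation in sparse canonical correlation analysis. \emph{Ann. Statist.}, 43:2168--2197.

\bibitem[Gao et~al.(2017)]{GMZ} Gao, C., Ma, Z., and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. \emph{Ann. Statist.}, 45:2074--2101.

\bibitem[Gao and Ma(2021)]{GaoMa} Gao, S. and Ma, Z. (2021). Sparse GCA and thresholded gradient descent. arXiv:2107.00371.

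\bibitem[Hiai et~al.(1981)]{HOT} Hiai, F., Ohya, M., and Tsukada, M. (1981). Sufficiency, KMS condition and relative entropy in von Neumann algebras. \emph{Pacific J. Math.}, 96:99--109.

\bibitem[Ingster et~al.(2010)]{ITV} Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4:1476--1526.

\bibitem[Kong and Valiant(2018)]{KV} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[Kumar et~al.(2026)]{Kumar} Kumar, S., Sarkar, P., Tian, K., and Zhang, P. (2026). Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607.

\bibitem[Lata{\l}a and Nayar(2020)]{LN} Lata{\l}a, R. and Nayar, P. (2020). Hadamard products and bounds on moments of random vectors. \emph{Adv. Math.}, 375.

\bibitem[Le~Cam(1973)]{LeCam} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1:38--53.

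\bibitem[Massart(2007)]{Massart} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.

\bibitem[Safo et~al.(2016)]{Safo} Safo, S. E., Ahn, J., Jeon, Y., and Jung, S. (2016). Sparse generalized eigenvalue problem with application to canonical correlation analysis for integrative analysis of methylation and gene expression data. arXiv:1611.01066.

\bibitem[Shalev-Shwartz(2012)]{SS} Shalev-Shwartz, S. (2012). Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.}, 4:107--194.

\bibitem[Tan et~al.(2018)]{Tan} Tan, K. M., Wang, Z., Liu, H., and Zhang, T. (2018). Sparse generalized eigenvalue problem: Optimal statistical rates via truncated Rayleigh flow. \emph{J. R. Stat. Soc. Ser. B}, 80:1057--1086.

\bibitem[Vershynin(2018)]{Ver} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Vu and Lei(2013)]{VuLei} Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 41:2905--2947.

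\bibitem[Wang and Zunger(1994)]{WZ} Wang, L.-W. and Zunger, A. (1994). Solving Schr\"odinger's equation around a desired energy: Application to silicon quantum dots. \emph{J. Chem. Phys.}, 100:2394--2397.

\end{thebibliography}

\section*{Appendix}

For the upper bounds we assume $k=r+1$. This loses nothing, since changing the signs of $\Mc$, $M$ and $\mu$ does not affect the vector returned by Algorithm~1. Put $\phi=s\log(1+k/s)$. Then
\begin{equation}\label{eq:phi}
\min(k,s)\log2\le\phi\le s\log(ep/s),\qquad\text{and}\qquad\phi\le2s\log(1+r/s)\ \text{ if }r\ge1 .
\end{equation}
We use Markov's inequality in the form $\Pr(|Z|>e\|Z\|_{L^q})\le e^{-q}$.

\begin{lem}\label{lem:geom}
There is an orthogonal projection $P$ of rank $k$ such that, for all $\theta=(\mu,u)\in\Theta$,
\begin{itemize}
\item[(i)] $\|A_\mu\|\le\beta$ and $A_\mu\preceq\beta P-\alpha I$;
\item[(ii)] $A_\lambda^2\succeq2\alpha(I-vv\T)$;
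\item[(iii)] $c\,d(\theta,\theta_*)\le\|A_\mu u\|\le C\,d(\theta,\theta_*)$.
\end{itemize}
\end{lem}

\begin{proof}
Write $h=\sum_ja_jf_j$, so that $a_j=f_j\T\Sc h$ and $\sum_ja_j^2=h\T\Sc h$. Put $\xi_j=(\lambda_j-\mu)/\gamma$. Then $|\xi_k|\le1/2\le|\xi_j|\le K+1/2$ for $j\ne k$, and $\xi_j<0$ for $j>k$. Since $A_\mu h=\sum_j\xi_ja_j\Sc f_j$,
\begin{equation}\label{eq:expand}
h\T A_\mu h=\sum_j\xi_ja_j^2,\qquad K^{-1}\sum_j\xi_j^2a_j^2\le\|A_\mu h\|^2\le K\sum_j\xi_j^2a_j^2 .
\end{equation}
This gives $\|A_\mu\|\le\beta$. Let $P$ project onto the span of $\Sc f_1,\dots,\Sc f_k$. The coefficients $a_1,\dots,a_k$ are the same for $h$ and $Ph$, so $\sum_{j\le k}a_j^2\le K\|Ph\|^2$. Hence
\[
h\T A_\mu h\le(K+1)\sum_{j\le k}a_j^2-\tfrac12\sum_ja_j^2\le\beta\|Ph\|^2-\alpha\|h\|^2,
\]
which proves (i). Next,
\[
\sum_{j\ne k}a_j^2\ge K^{-1}\|h-a_kf_k\|^2\ge K^{-1}\|(I-vv\T)h\|^2 .
\]
For $\mu=\lambda$ we have $|\xi_j|\ge1$ when $j\ne k$, and (ii) follows from (\ref{eq:expand}). For general $\mu$, the same argument gives $\|A_\mu u\|^2\ge c\{1-(u\T v)^2\}\ge(c/2)\min_\pm\|u\pm v\|^2$. Also $\|A_\mu u\|^2\ge K^{-2}\xi_k^2$, since $|\xi_k|$ is the smallest of the $|\xi_j|$. These bounds give the left side of (iii). The right side follows from $A_\mu u=A_\mu(u\mp v)\pm\xi_k\Sc v$.
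\end{proof}

Call a random symmetric matrix $E$ a \emph{noise matrix} if $\|a\T Eb\|_{L^q}\le C\sqrt{q/\nu}\,\|a\|\|b\|$ for all $a,b$ and $2\le q\le c\nu$. By (A2), $(M_i-\Mc)/\gamma$ and $(S_i-\Sc)/\gamma$ are noise matrices. A noise matrix need not have mean zero.

\begin{lem}\label{lem:noise}
Let $E$ and $E'$ be independent noise matrices.
\begin{itemize}
\item[(i)] For $2\le q\le c\nu$, we have $\|a\T EE'b\|_{L^q}\le C\nu^{-1}\sqrt{q(p+q)}\,\|a\|\|b\|$.
\item[(ii)] Let $B$ be a fixed $p\times p$ matrix, and let $\ell\le c\nu$ for a small enough $c$. With probability at least $1-e^{-t}$, every $s$-sparse unit vector $u$ satisfies $\|BEu\|_{(2s)}\le C\|B\|\sqrt{\ell/\nu}$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Take $\|a\|=\|b\|=1$ and put $x=E'b$. We first compare strong and weak moments of $x$; see \citet{LN} for general norms. For an independent $g\sim N(0,I_p)$,
\[
\E|g_1|^q\,\E\|x\|^q=\E|g\T E'b|^q\le(C\sqrt{q/\nu})^q\,\E\|g\|^q .
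\]
Since $\|g_1\|_{L^q}\ge c\sqrt q$ and $(\E\|g\|^q)^{1/q}\le C\sqrt{p+q}$, we get $(\E\|x\|^q)^{1/q}\le C\sqrt{(p+q)/\nu}$. Now apply the moment bound for $E$ conditionally on $x$.

(ii) We must bound $a\T BEu$, where the unit vector $a$ is supported on a union of two sets of size $s$. For each choice of supports take $1/4$-nets of the two spheres. The supremum is at most twice the maximum over the net points. There are at most $(9ep/s)^{3s}\le e^{10s\log(ep/s)}$ pairs in all. Markov's inequality with $q=10\ell$ and a union bound finish the proof.
\end{proof}

\begin{lem}\label{lem:select}
Let $\eps_0\ge\sqrt{\ell/\nu}$ be nonrandom, and let $\Lc$ depend only on blocks $0,1,2$. Outside an event of probability $3e^{-t}$, if $\Lc$ contains a point within $\eps_0$ of $\theta_*$, then Algorithm~1 satisfies
\[
d(\hat\theta,\theta_*)\le C\big\{\eps_0+\sqrt{p(\phi+t)}/\nu\big\}.
\]
\end{lem}

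\begin{proof}
Since $d\le2$, we may assume that $\eps_0$ is below a small constant. Then $\ell\le c\nu$.

\emph{Step 1: screening.} By Lemma~\ref{lem:noise}(ii), with probability at least $1-2e^{-t}$ we have $\|(\hat A_{1,\mu}-A_\mu)u\|_{(2s)}\le C\eps_0$ throughout $\Theta$. Work on this event. By Lemma~\ref{lem:geom}(iii), for large $C_1$, every point of $\Lc$ within $\eps_0$ of $\theta_*$ belongs to $\Fc$. Moreover,
\begin{equation}\label{eq:screen}
\|A_\mu u\|_{(2s)}\le C\eps_0\qquad\text{for all }(\mu,u)\in\Fc .
\end{equation}
Take $\theta,\theta'\in\Fc$, with any signs for $u$ and $u'$, and put $h=u-u'$. Then $h$ is $2s$-sparse, and
\[
A_{\mu'}h=A_\mu u-A_{\mu'}u'+\gamma^{-1}(\mu-\mu')\Sc u .
\]
Lemma~\ref{lem:geom}(i) and (\ref{eq:screen}) give
\[
\alpha\|h\|^2\le\beta\|Ph\|^2-h\T A_{\mu'}h\le C\|h\|\big(\|Ph\|+|\mu-\mu'|/\gamma+\eps_0\big).
\]
Thus, for large $C_2$,
\begin{equation}\label{eq:embed}
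d(\theta,\theta')>C_2\eps_0\quad\Longrightarrow\quad d(\theta,\theta')\le C\big(\|P(u-u')\|+|\mu-\mu'|/\gamma\big).
\end{equation}

\emph{Step 2: local entropy.} Let $g\sim N(0,I_p)$ and $x=Pg$. The variances $P_{jj}$ of the $x_j$ are at most one and sum to $k$. Also $\E e^{x_j^2/4}=(1-P_{jj}/2)^{-1/2}\le1+P_{jj}$. Apply convexity to the $2s$ largest entries, padded with zeros if $2s>p$, to get
\[
\exp\big\{\|x\|_{(2s)}^2/(8s)\big\}\le1+\frac1{2s}\sum_{j=1}^p(e^{x_j^2/4}-1).
\]
By Jensen's inequality, $\E\|Pg\|_{(2s)}^2\le8s\log\{1+k/(2s)\}\le8\phi$.

Let $\rho\ge C_2\eps_0$, and let $\mathcal B\subset\Fc$ be a $\rho$-separated set within distance $2\rho$ of some $(\mu_0,u_0)\in\Theta$. Choose signs so that $\|u-u_0\|\le2\rho$ on $\mathcal B$. With an independent standard normal $g_0$, define
\[
X_\theta=\langle Pg,u-u_0\rangle+g_0(\mu-\mu_0)/\gamma .
\]
Then $\E\max_{\mathcal B}X_\theta\le2\rho(\sqrt{8\phi}+1)$. By (\ref{eq:embed}), $\|X_\theta-X_{\theta'}\|_{L^2}\ge c\rho$ for distinct points of $\mathcal B$. Sudakov's inequality \citep[Theorem 7.4.1]{Ver} states that a centered Gaussian family of size $m$ with pairwise $L^2$ distances at least $a$ has expected maximum at least $ca\sqrt{\log m}$. Hence $\log|\mathcal B|\le C\phi$.

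Taking $\mathcal B$ maximal shows that, for $j\ge1$, the points of $\Nc_\eps$ in a ball of radius $2^j\eps$ are covered by $e^{C\phi}$ balls of radius $2^{j-1}\eps$ centered in $\Nc_\eps$. A ball of radius $\eps$ centered in $\Nc_\eps$ contains only one point of $\Nc_\eps$. By induction, $D_\eps\le C\phi$ at every scale considered. The selected scale therefore satisfies
\begin{equation}\label{eq:scale}
\eps\le C\big\{\eps_0+\sqrt{p(\phi+t)}/\nu\big\},\qquad D_\eps+t\le C\ell\le C\nu\eps^2,\qquad p(D_\eps+t)\le\nu^2\eps^2 .
\end{equation}

\emph{Step 3: comparison.} Condition on blocks $0,1,2$. It remains to show that $d(\hat\theta,\theta_*)\le C\eps$, so we may assume that $\eps$ is below a small constant. By maximality, there is $\theta_0=(\mu_0,u_0)\in\Nc_\eps$ with $d(\theta_0,\theta_*)\le2\eps$.

Let $\theta\in\Nc_\eps$ satisfy $\rho/2<d(\theta,\theta_0)\le\rho$, where $\rho=2^j\eps$. Then $\rho\le4$. Since $\hat R$ is even in $u$, we may take $\|u-u_0\|\le\rho$. Put $y=A_\mu u$ and $y_0=A_{\mu_0}u_0$. By Lemma~\ref{lem:geom}(iii), for $j$ above a constant,
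\begin{equation}\label{eq:signal}
\|y\|^2-\|y_0\|^2\ge c_1\rho^2,\qquad\|y\|+\|y_0\|\le C\rho ,
\end{equation}
where $c_1>0$ depends only on $K$. For $i=3,4$ let $z_i=\hat A_{i,\mu}u-y$ and $z_i^0=\hat A_{i,\mu_0}u_0-y_0$. Then $\hat R(\theta)-\hat R(\theta_0)=\|y\|^2-\|y_0\|^2+Z$, where
\[
Z=\langle y,z_3+z_4\rangle-\langle y_0,z_3^0+z_4^0\rangle+\langle z_3-z_3^0,z_4\rangle+\langle z_3^0,z_4-z_4^0\rangle .
\]
Here
\[
z_i-z_i^0=\gamma^{-1}(M_i-\Mc)(u-u_0)-\gamma^{-1}(S_i-\Sc)(\mu u-\mu_0u_0),
\]
and $\|\mu u-\mu_0u_0\|\le C\rho$. Take $q=2j(D_\eps+t)$. By (\ref{eq:scale}) and $j\eps\le4$, we have $q/\nu\le Cj\eps^2\le C\eps$, so $q$ is admissible in Lemma~\ref{lem:noise}(i). That lemma and (\ref{eq:scale}) give
\[
\|Z\|_{L^q}\le C\rho\big(\sqrt{q/\nu}+\sqrt{pq}/\nu\big)\le C\rho\sqrt j\,\eps=C\sqrt j\,2^{-j}\rho^2 .
\]
For $j\ge j_0$, a constant, this is less than $c_1\rho^2/e$. By (\ref{eq:signal}), $\Pr\{\hat R(\theta)\le\hat R(\theta_0)\}\le e^{-q}$. The $j$th shell has at most $e^{D_\eps j}$ points, and
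\[
\sum_{j\ge j_0}e^{D_\eps j-2j(D_\eps+t)}\le\sum_{j\ge1}e^{-2jt}\le e^{-t}.
\]
Outside an event of this probability, $d(\hat\theta,\theta_0)\le2^{j_0}\eps$. The first bound in (\ref{eq:scale}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The vector $\hat v-v$ is $2s$-sparse, so the $\ell_1$ bound follows from the $\ell_2$ bound. For $r\ge1$, the first assertion follows from Lemma~\ref{lem:select} and (\ref{eq:phi}).

The remaining assertions are trivial unless $\eps_0$ is small. For the last one, this is because $\mathcal R_\mu\Sc f_j=f_j/(\lambda_j-\mu)$ for $j\neq k$ implies $M_0\ge\|\mathcal R_\mu\|\ge c/\gamma$. We may therefore use (\ref{eq:screen}), which gives $\|y\|_{(2s)}\le C\eps_0$ for $y=A_{\hat\lambda}\hat v$. Write $\hat v=\sum_ja_jf_j$ and $h=\hat v-a_kf_k$. Then $h$ is $2s$-sparse and $\min_\pm\|\hat v\pm v\|\le\sqrt2\|h\|$.

If $r=0$, then $k=1$ and
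\[
h\T y=\gamma^{-1}\sum_{j>1}(\lambda_j-\hat\lambda)a_j^2\le-\|h\|^2/(2K).
\]
Since $|h\T y|\le\|h\|\|y\|_{(2s)}$, we get $\|h\|\le C\eps_0$, as required.

For the last assertion, note that $h=\gamma\mathcal Ry$ with $\mathcal R=\mathcal R_{\hat\lambda}$, which is symmetric. By the Cauchy--Schwarz inequality, $(\mathcal Ry)_i^2\le M_0\sum_j|\mathcal R_{ij}|y_j^2$. Summing over the support of $h$ gives $\|h\|^2\le\gamma^2M_0^2\sum_jb_jy_j^2$, with weights $0\le b_j\le1$ and $\sum_jb_j\le2s$. Hence $\|h\|\le\gamma M_0\|y\|_{(2s)}\le CM_0\sqrt{\ell/n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bound for each of the two terms of $\psi$. All constants in this proof are absolute. Put $p_0=p-r-1$, so that $p_0\ge\max\{r,75,p/3\}$. Let $\sigma=1$ if $r=k-1$, and $\sigma=-1$ otherwise. In both constructions below, $\sigma(\Sigma-I)$ has $r$ positive eigenvalues, one zero eigenvalue and $p_0$ negative eigenvalues. Hence $\lambda_k(\Sigma)=1$.

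\emph{Step 1: packing and testing.} Let $s'=s-1$. For every $m\ge1$ there is a set $\Omega$ of $s'$-sparse vectors in the unit ball of $\R^m$, with pairwise distances at least $1/8$, such that
\begin{equation}\label{eq:pack}
|\Omega|\ge16,\qquad\log|\Omega|\ge c\,s'\log(1+m/s').
\end{equation}
Indeed, for $m\ge4s'$, Lemma~4.10 of \citet{Massart} gives at least $\exp\{0.233s'\log(m/s')\}$ binary vectors of weight $s'$ with Hamming distances above $s'/2$. Divide them by $\sqrt{s'}$. For $m<4s'$, a volume comparison gives $2^{\min(m,s')}$ points at distances at least $1/2$ in the unit ball of $\R^{\min(m,s')}$, and $s'\log(1+m/s')\le m\le4\min(m,s')$. If the resulting set has fewer than $16$ points, use instead $16$ equally spaced points on a coordinate diameter.

For $0<\delta\le1/2$ define the $s$-sparse unit vectors
\[
v_\omega=\big(\sqrt{1-\delta^2\|\omega\|^2},\ \delta\omega\big)\in\R^{m+1},\qquad\omega\in\Omega .
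\]
For $\omega\ne\omega'$ we have $\min_\pm\|v_\omega\pm v_{\omega'}\|\ge\delta/8$. The matrix $\Delta=v_\omega v_\omega\T-v_{\omega'}v_{\omega'}\T$ has trace zero and $\|\Delta\|_F\le4\delta$.

Suppose that laws indexed by $\Omega$ have pairwise Kullback--Leibler divergences at most $\frac14\log|\Omega|$. By Fano's inequality, any estimator then has error at least $\delta/16$ with average probability at least
\begin{equation}\label{eq:fano}
1-\frac14-\frac{\log2}{\log|\Omega|}\ge\frac12 .
\end{equation}
For $V,V'\succeq I/2$, bounding the divergence by its symmetrized version gives
\begin{equation}\label{eq:kl}
\mathrm{KL}\{N(0,V),N(0,V')\}\le\tfrac12\tr\{V^{-1}(V-V')V'^{-1}(V-V')\}\le2\|V-V'\|_F^2 .
\end{equation}
We also use that $(a,b)\mapsto a\log(1+b/a)$ is increasing in each argument and homogeneous of degree one.

\emph{Step 2: the first term.} This is the usual argument for sparse PCA \citep{BJNP,VuLei}. Take $m=p_0$, and let $\Sigma_\omega$ be block diagonal with blocks $(1-\sigma\gamma)I_{m+1}+\sigma\gamma v_\omega v_\omega\T$ and $(1+\sigma\gamma)I_r$. These laws belong to $\mathcal P(p,s,k,\gamma)$. By (\ref{eq:kl}), the divergences for $n$ observations are at most $Cn\gamma^2\delta^2$. By (\ref{eq:pack}), $\log|\Omega|\ge cs\log(ep/s)$. Choose $\delta^2=c\min\{1,s\log(ep/s)/\nu\}$ and apply (\ref{eq:fano}).

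\emph{Step 3: the second term.} Let $r\ge1$ and $m=\lceil r/32\rceil$, so that $m\le r$ and $m\le p_0/16$. We mix over dense regression coefficients, as in lower bounds for signal detection \citep{ITV}. Let $\Gamma$ be an $(m+1)\times p_0$ matrix of independent standard normal entries, and put
\[
B=6p_0^{-1/2}(I-v_\omega v_\omega\T)\Gamma .
\]
Given $\Gamma$, an observation is $(x,y,z)\in\R^{m+1}\times\R^{p_0}\times\R^{r-m}$, where $y=\gamma B\T x+\xi$ and
\[
x\sim N(0,I),\qquad\xi\sim N\{0,(1-\sigma\gamma)I\},\qquad z\sim N\{0,(1+\sigma\gamma)I\}
\]
are independent. Its covariance satisfies
\[
\frac{\Sigma-I}\gamma=\begin{pmatrix}0&B&0\\B\T&-\sigma I+\gamma B\T B&0\\0&0&\sigma I\end{pmatrix},
\]
and $(v_\omega,0,0)$ is a null vector of this matrix.

The singular values of an $m\times p_0$ standard Gaussian matrix lie within $\sqrt m+a$ of $\sqrt{p_0}$ with probability at least $1-2e^{-a^2/2}$ \citep[Theorem II.13]{DS}. Take $a=\sqrt{p_0}/4$. Except with probability $2e^{-p_0/32}<1/4$, the matrix $B$ has rank $m$ and its nonzero singular values $b_1,\dots,b_m$ lie in $[3,9]$. In singular vector coordinates, $(\Sigma-I)/\gamma$ then consists of a zero, the blocks $-\sigma I_{p_0-m}$ and $\sigma I_{r-m}$, and the $m$ blocks
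\[
\begin{pmatrix}0&b_i\\b_i&-\sigma+\gamma b_i^2\end{pmatrix}.
\]
Since $|-\sigma+\gamma b_i^2|\le2$, Weyl's inequality puts one eigenvalue of each such block in $[1,11]$ and the other in $[-11,-1]$. So the law belongs to $\mathcal P(p,s,k,\gamma)$.

Let $\mathbb Q_\omega$ be the law of $n$ observations after integrating out their common $\Gamma$. Let $X$ and $Y$ be the data matrices for $x$ and $y$. The laws of $X$ and of the $z$ data do not depend on $\omega$. Given $X$, the $p_0$ columns of $Y$ are independent centered Gaussian vectors with covariance
\[
(1-\sigma\gamma)I_n+36\gamma^2p_0^{-1}X(I-v_\omega v_\omega\T)X\T .
\]
Since $\tr\Delta=0$, the off-diagonal entries of $X\Delta X\T$ have second moment $\|\Delta\|_F^2$, and the diagonal entries have second moment $2\|\Delta\|_F^2$. By (\ref{eq:kl}),
\[
\mathrm{KL}(\mathbb Q_\omega,\mathbb Q_{\omega'})\le\frac{C\gamma^4}{p_0}\,\E\|X\Delta X\T\|_F^2=\frac{C\gamma^4}{p_0}\,n(n+1)\|\Delta\|_F^2\le\frac{C\nu^2\delta^2}p .
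\]
By (\ref{eq:pack}), $\log|\Omega|\ge cs\log(1+r/s)$. Choose $\delta^2=c\min\{1,ps\log(1+r/s)/\nu^2\}$. By (\ref{eq:fano}), the error is at least $\delta/16$ with probability at least $1/2$ on average over $(\omega,\Gamma)$. The pairs $(\omega,\Gamma)$ whose law is outside the class have probability below $1/4$. Hence some law in the class gives such an error with probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Fix a grid point $\mu$ with $|\mu-\lambda|\le\gamma/\sqrt n$. It is nonrandom, and we analyze only this run of Algorithm~2. Put
\[
A=A_\lambda,\qquad Q=A^2,\qquad L_i=\kappa T_i(Q+ww\T)-A,\qquad G=\kappa TQ-A .
\]
Then $Av=0$ and $\|L_i\|\le\Lambda$. Since $\|A_\mu-A\|\le K/\sqrt n$, the matrices $E_i=\hat A_{i,\mu}-A$, $i=1,2$, are noise matrices. The same holds for $\hat A_i'-A$ and $\hat A_i''-A$ with $\nu/N$ in place of $\nu$.

\emph{Step 1: entrywise errors.} Let $\Delta$ be any of the $N+2$ matrices $\hat Q_0-Q$, $\hat L_i-L_i$ and $\hat G-G$. The projection $T_i$ is independent of $(\hat A_i',\hat A_i'')$, and $T$ is independent of blocks $1$ and $2$. All these matrices have norm at most one. Condition on the relevant one and expand
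\[
(A+E)(A+E')-Q=AE'+EA+EE' .
\]
Take $q=\log\{(N+2)p^3\}\le C\log p$, which is at most $c\nu/N$ by (\ref{eq:size}). By Lemma~\ref{lem:noise}(i), every entry of $\Delta$ has $L^q$ norm at most $C(\sqrt{qN/\nu}+N\sqrt{pq}/\nu)$. Recall that $N\le C\log p$ and that the entries of any $H\in\Hc$ have absolute sum at most $4s$. For large $C_0$, Markov's inequality and a union bound give, with probability at least $1-1/p\ge1-e^{-t}$,
\begin{equation}\label{eq:zeta}
|\langle\Delta,H\rangle|\le\zeta:=\alpha^3/8\qquad\text{for all these }\Delta\text{ and all }H\in\Hc .
\end{equation}
Steps 2, 3 and 5 take place on this event.

\emph{Step 2: normalization.} Since $vv\T\in\Hc$ and $Qv=0$, (\ref{eq:zeta}) gives $\langle Q,H_0\rangle\le2\zeta$. By Lemma~\ref{lem:geom}(ii),
\[
\|H_0-vv\T\|_F^2\le2(1-v\T H_0v)\le2\zeta/\alpha=\alpha^2/4 .
\]
The matrix $ww\T$ is a rank-one projection nearest to $H_0$ in Frobenius norm, so $\|ww\T-vv\T\|_F\le\alpha$. As $2\alpha\le1$, it follows that
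\begin{equation}\label{eq:w}
Q+ww\T\succeq\alpha I,\qquad(w\T v)^2\ge1/2 .
\end{equation}

\emph{Step 3: positivity.} The projection $T_i$ commutes with $H_i$, so $H_iT_i$ is symmetric and nonnegative definite. Its trace is the sum of the $k$ largest eigenvalues of $H_i$, which is at least $\langle P,H_i\rangle$ because $P$ is a projection of rank $k$. By (\ref{eq:w}) and Lemma~\ref{lem:geom}(i),
\begin{equation}\label{eq:reply}
\langle L_i,H_i\rangle=\kappa\tr\{(Q+ww\T)H_iT_i\}-\langle A,H_i\rangle\ge\langle\beta P-A,H_i\rangle\ge\alpha .
\end{equation}

We now extend this bound, on average, to all of $\Hc$. Let $H_{N+1}$ minimize $\Phi_{N+1}$ over $\Hc$. On nonnegative definite matrices of unit trace, $\tr(H\log H)$ takes values in $[-\log p,0]$. It is also $1$-strongly convex in the trace norm $\|\cdot\|_*$, by the quantum Pinsker inequality $\tr\{H(\log H-\log H')\}\ge\frac12\|H-H'\|_*^2$ \citep{HOT}. Adding the strong convexity inequalities for $\Phi_i$ and $\Phi_{i+1}$ at their minimizers gives
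\[
\|H_i-H_{i+1}\|_*^2\le\eta\langle\hat L_i,H_i-H_{i+1}\rangle\le2\eta(\Lambda+1)=\{\alpha/(8\Lambda)\}^2 .
\]
With (\ref{eq:reply}), this yields $\langle L_i,H_{i+1}\rangle\ge7\alpha/8$. Next, $\Phi_{i+1}(H_{i+1})\ge\Phi_i(H_i)+\eta\langle\hat L_i,H_{i+1}\rangle$. Sum over $i$ and use $\Phi_{N+1}(H)\ge\Phi_{N+1}(H_{N+1})$ to obtain
\[
\sum_{i=1}^N\langle\hat L_i,H\rangle\ge\sum_{i=1}^N\langle\hat L_i,H_{i+1}\rangle-\frac{\log p}\eta\qquad(H\in\Hc).
\]
By (\ref{eq:zeta}) and the choice of $N$,
\[
\frac1N\sum_{i=1}^N\langle L_i,H\rangle\ge\frac{7\alpha}8-2\zeta-\frac\alpha8\ge\frac\alpha2 .
\]
The average of the $L_i$ is $G+\kappa Tww\T$. Take $H=hh\T/\|h\|^2$ and use (\ref{eq:zeta}) once more. We conclude that
\begin{equation}\label{eq:re}
h\T\hat Gh\ge\tfrac\alpha4\|h\|^2\qquad\text{whenever }w\T h=0\text{ and }\|h\|_1\le2\sqrt s\|h\| .
\end{equation}

\emph{Step 4: the residual at the truth.} Condition on block $0$, which fixes $T$. Since $Av=0$,
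\[
\hat Gv=\kappa TAE_2v-E_1v+\kappa x,\qquad x=TE_1E_2v .
\]
By (\ref{eq:size}), $\ell\le c\nu$. By Lemma~\ref{lem:noise}(ii), with probability at least $1-2e^{-t}$, the first two terms have $\|\cdot\|_{(2s)}$ norm at most $C\sqrt{\ell/\nu}\le C\sqrt{t\psi}$.

For $x$, let $\tau_j$ be the Euclidean norm of the $j$th row of $T$. Since $0\preceq T\preceq I$ and $\tr T=k$, we have $\tau_j\le1$ and $\sum_j\tau_j^2\le k$. Take $q=2t+\log(1+k/s)\le C\log p$. Lemma~\ref{lem:noise}(i) gives $\|x_j\|_{L^q}\le b\tau_j$, where $b=C\sqrt{pq}/\nu$.

If $k\le s$, then $q\le3t$, and Minkowski's inequality gives $(\E\|x\|^q)^{1/q}\le b\sqrt k$. If $k>s$, H\"older's inequality gives $\|x\|_{(2s)}\le(2s)^{1/2-1/q}\|x\|_q$, and $\E\|x\|_q^q\le b^qk$. Hence
\[
(\E\|x\|_{(2s)}^q)^{1/q}\le b\sqrt{2s}\,\{k/(2s)\}^{1/q}\le e\,b\sqrt{2s} .
\]
By (\ref{eq:phi}), the bound in either case is at most $C\sqrt{pt\phi}/\nu\le C\sqrt{t\psi}$. By Markov's inequality, $\|\hat Gv\|_{(2s)}\le C\sqrt{t\psi}$ with probability at least $1-3e^{-t}$.

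\emph{Step 5: conclusion.} Put $\bar v=v/(w\T v)$. By (\ref{eq:w}), $1\le\|\bar v\|\le\sqrt2$. On the event of Step~4, $\bar v$ is therefore feasible in (\ref{eq:prog}) for large $C_3$. Let $u$ be a solution and $h=u-\bar v$. Then $w\T h=0$, and $\|u\|_1\le\|\bar v\|_1$ implies $\|h\|_1\le2\sqrt s\|h\|$. For any $y$, separating its $2s$ largest entries from the rest gives
\[
|h\T y|\le\big(\|h\|+\|h\|_1/\sqrt{2s}\big)\|y\|_{(2s)}\le3\|h\|\|y\|_{(2s)} .
\]
Take $y=\hat Gh$, for which $\|y\|_{(2s)}\le2C_3\sqrt{t\psi}$. By (\ref{eq:re}), $\|h\|\le C\sqrt{t\psi}$.

Keeping the $s$ largest entries of $u$ at most doubles its distance to the $s$-sparse vector $\bar v$. After normalization, the distance to $\bar v/\|\bar v\|=\pm v$ is at most $4\|h\|$. Also $|\mu-\lambda|/\gamma\le n^{-1/2}\le\sqrt\psi$. So for large $C_4$, with probability at least $1-4e^{-t}$, the list contains a point within $\eps_0=C_4\sqrt{t\psi}$ of $\theta_*$. The list depends only on blocks $0,1,2$, and $\eps_0\ge\sqrt{\ell/\nu}$. Lemma~\ref{lem:select} and (\ref{eq:phi}) give $d(\hat\theta,\theta_*)\le C\sqrt{t\psi}$ with probability at least $1-7e^{-t}$. The $\ell_1$ bound follows from sparsity.
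\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cca}]
Condition (\ref{eq:cca}) implies (A1). The joint covariance has norm at most $2K$, so (A2) holds with a constant depending only on $K$. The upper bounds follow from Theorems~\ref{thm:upper} and~\ref{thm:poly}.

For the lower bound we adapt the reduction from PCA to CCA of \citet{GMZ}. Let $Z\sim N(0,\Sigma)$ have a law in $\mathcal P(p/2,\lfloor s/2\rfloor,k,3\gamma)$, with $k$th eigenvector $v_0$. Put $b=1-36\gamma$, draw an independent $\xi\sim N(0,bI)$, and set $X=Z+\xi$ and $Y=Z-\xi$. Then
\[
\Sigma_{xx}=\Sigma_{yy}=\Sigma+bI,\qquad\Sigma_{xy}=\Sigma-bI\succ0 .
\]
The canonical correlations are $\rho_j=g\{\lambda_j(\Sigma)\}$ with $g(x)=(x-b)/(x+b)$, and $v=(v_0,v_0)/\sqrt2$. In particular, $\rho_k=g(1)$ is known. We have $0.88\le b\le1$ and $|\lambda_j(\Sigma)-1|\le33\gamma\le0.11$. On this range $g'\ge1/3$ and $g\le39\gamma$, so (\ref{eq:cca}) holds with $K=78$. Any estimator of $v$ yields an estimator of $v_0$ with at most $\sqrt2$ times its error. Since $k\le p/4$, the PCA problem also has $r=k-1$, and Theorem~\ref{thm:lower} gives the stated rate.
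\end{proof}

\end{document}
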